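# Minimax Rates for the Functional Additive Precision Operator of a Large Sparse Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The functional additive precision operator encodes a nonparametric graphical model for random functions. Li and Solea (2018) estimated it for a fixed number of vertices, at a rate that depends on a smoothness index $\beta$ and is at best $n^{-1/4}$. We determine the minimax rate in operator norm for graphs with $p$ vertices and maximal degree $d$. Under a moment condition on the kernels, it is
$$\min\{1,\ d^2\log(ep/d)/n\}^{(1+2\beta)/(4+4\beta)}$$
for all $n$, $p$, $d$, and $\beta>0$. The estimator first recovers, at the parametric rate, a weighted operator with the same graph, and then removes the weights by thresholding pairs of spectral bands. A version that uses neither $\beta$ nor $d$ loses at most a logarithmic factor and detects edges of the smallest possible order. For bounded characteristic kernels we obtain a faster rate, in which $\log p$ enters additively. We show that this rate is optimal for the Gaussian kernel over a range of degrees.

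**KEYWORDS:** Additive conditional independence; Additive precision operator; Functional graphical model; Minimax lower bound; Reproducing kernel Hilbert space

## 1. Introduction

Many studies record a large number of curves on each subject. In functional magnetic resonance imaging, every brain region produces a signal over time, and the question is which regions are directly connected. There are often more regions than subjects, and the relations among the signals need not be linear.

For such data, Li and Solea (2018) built a graphical model on the additive conditional independence of Li, Chun, and Zhao (2014). Its edges are the nonzero off-diagonal entries of a matrix of operators $\Theta$, the functional additive precision operator (FAPO). They estimated $\Theta$ by inverting a matrix of the regularized correlation operators of Fukumizu, Bach, and Gretton (2007). For fixed $p$, their Theorems 4 and 5 give the rate
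$$n^{-2\beta/(5+2\beta)}\quad(0<\beta\le 1/2),\qquad n^{-\beta/(2+2\beta)}\quad(1/2\le\beta\le1),\tag{1}$$
with no gain for $\beta>1$. They left open whether (1) can be improved.

Several later articles let $p$ grow. Lee et al. (2023) and Solea and Dette (2022) used neighborhood regression, and Lin et al. (2026) extended FAPO to distribution-valued vertices with $p$ polynomial in $n$. The closest result is Theorem 5 of Waghmare, Masak, and Panaretos (2025). Under incoherence and a smoothness condition of order $b\le1$, their graphical lasso turns a covariance error $\delta$ into a blockwise Hilbert–Schmidt error of order $\delta^{b/(1+b)}$. This is again at best $n^{-1/4}$.

Sharper results are known for other targets. Choi, Tang, and Li (2026) used eigenvalue decay to approach $n^{-1/3}$ for a regression operator. Minimax rates were found by Fan and Lian (2016) for kernel canonical correlation analysis, and by Li, Yan, and Zhang (2026) for functional exponential families with a known reference measure. For sparse Gaussian precision matrices with bounded row sums, Cai, Liu, and Zhou (2016) obtained the rate $d(\log p/n)^{1/2}$.

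We give a minimax theory for FAPO itself. Put
$$s=\tfrac12+\beta,\qquad \vartheta=\frac{1+2\beta}{2+2\beta},\qquad \varphi(d)=\min\Big\{1,\frac{d^2\log(ep/d)}{n}\Big\}^{\vartheta/2}.$$
Theorems 1 and 3 show that $\varphi(d)$ is the minimax rate, including its logarithmic factor. For fixed $p$, the exponent $\vartheta/2$ exceeds $1/4$ for every $\beta>0$, equals $3/8$ at $\beta=1$, and tends to $1/2$. Neither incoherence nor eigenvalue decay is assumed. Theorems 5 and 6 treat the Gaussian kernel, which Li and Solea used in practice and for which the rate is different.

We borrow several ideas. The convex programs adapt the CLIME method of Cai, Liu, and Luo (2011), and the thresholding argument goes back to Bickel and Levina (2008). Robust covariance estimators were used as inputs to CLIME by Avella-Medina et al. (2018), and ours truncates paired differences as in Ke et al. (2019). Multilevel regularization over pairs of frequencies appears in operator regression in Jin et al. (2023) and Chen and Sanz-Alonso (2026).

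Section 2 defines the model and Section 3 the estimator. Section 4 gives the convergence rate and its optimality. Section 5 deals with characteristic kernels, and Section 6 contains a discussion. All proofs are in the Supplementary Materials that follow it.

## 2. Functional Additive Precision Operator

### 2.1. Population-Level Definition

Let $X=(X^1,\dots,X^p)$, where $X^i$ is a random element of an infinite-dimensional separable Hilbert space $\mathcal H_i$. We observe independent copies $X_1,\dots,X_n$, with $n,p\ge2$. Let $\kappa_i$ be a continuous positive definite kernel on $\mathcal H_i$, with reproducing kernel Hilbert space $\mathfrak M_i$.

**Assumption 1.** $E\{\kappa_i(X^i,X^i)^2\}\le1$ for all $i$.

The bound 1 is a normalization. Li and Solea (2018) list only the first moment, but the root-$n$ rate in their Lemma 1 needs the second, as the sample variance of a real variable shows. Theorem 4 below needs only the first moment.

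The covariance operators are defined by $\langle f,\Sigma_{ij}g\rangle=\operatorname{cov}\{f(X^i),g(X^j)\}$. Write $\Sigma=\{\Sigma_{ij}\}$, $\Sigma_i=\Sigma_{ii}$, and $S=\operatorname{diag}(\Sigma_i)$. Note that $\operatorname{tr}\Sigma_i\le1$.

For $i\ne j$, there is a unique contraction $C_{ij}$ between the closed ranges of $\Sigma_j$ and $\Sigma_i$ such that $\Sigma_{ij}=\Sigma_i^{1/2}C_{ij}\Sigma_j^{1/2}$ (Baker 1973). We extend it by zero and set $C_{ii}=I$. The FAPO is $\Theta=C^{-1}$, and the edge set is $\mathsf E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$.

We write $\|\cdot\|$ for the operator norm. For a matrix of operators $A$, let $\|A\|_1$ be the largest row or column sum of the numerical matrix $\{\|A_{ij}\|\}$, and let
$$|A|_r=\Big(p^{-2}\sum_{i,j}\|A_{ij}\|^r\Big)^{1/r},\qquad |A|_\infty=\max_{i,j}\|A_{ij}\|.$$
The spectral norm of $\{\|A_{ij}\|\}$ bounds $\|A\|$. By Schur's test, for $1\le r\le\infty$,
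$$\|A\|\le\|A\|_1,\qquad \|AA'\|_1\le\|A\|_1\|A'\|_1,\qquad \max(|AA'|_r,|A'A|_r)\le\|A\|_1|A'|_r.\tag{2}$$

### 2.2. Smoothness and Sparsity

Fix $\beta>0$, $R>0$, and an integer $1\le d<p$.

**Assumption 2.** $C$ is invertible, and $\Theta=I+S^sBS^s$ for a self-adjoint $B$ with $\|B\|_1\le R$.

**Assumption 3.** Every vertex has at most $d$ neighbors.

We may and do take $B_{ij}=0$ when $i\neq j$ and $\Theta_{ij}=0$. Let $\mathcal P(d)$ be the class of distributions satisfying Assumptions 1 through 3. The letter $c$ denotes positive constants that depend only on $(\beta,R)$ and, for the results of Section 5, on the index $\alpha$ introduced there.

The smoothness condition of Li and Solea is that $C_{ij}=\Sigma_i^sD_{ij}\Sigma_j^s$, with $D_{ij}$ bounded, for $i\ne j$. The first two parts of the next lemma show that, for fixed $p$, this is equivalent to Assumption 2 for some $R$.

**Lemma 1.**

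1. Under Assumption 2, $C=I+S^sDS^s$, where $D$ is self-adjoint, $|D|_\infty\le R+R^2$, and $B+D+DS^{2s}B=0$.
2. Let $C=I+S^sDS^s$ with $D$ bounded and self-adjoint. If $C$ is invertible, then Assumption 2 holds for some $R$. If $\|D\|_1\le\min(1,R)/2$, then it holds with the given $R$.
3. Under Assumption 2, let $F=S^\beta BS^\beta$, $G=I+FS$, and $\Psi=SFS$. Then
$$\Sigma G=S,\qquad \|G\|_1\le1+R,\qquad \Psi=SG-S=S^{1/2}(\Theta-I)S^{1/2}.\tag{3}$$

The third part is the basis of our method. Although $\Sigma$ has no bounded inverse, the equation $\Sigma G=S$ has a bounded solution. That solution determines $\Psi$, which has the same off-diagonal zeros as $\Theta$.

## 3. Estimation

The estimator has tuning constants $r\ge2$, $\delta>0$, $\rho>0$, and $J\in\{0,1,\dots,\infty\}$.

*Step 1.* For $a\le m=\lfloor n/2\rfloor$, let $Z_a^i=\{\kappa_i(\cdot,X^i_{2a})-\kappa_i(\cdot,X^i_{2a-1})\}/\sqrt2$, and put
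$$\hat\Sigma_{ij}=\frac1m\sum_{a=1}^m (Z_a^i\otimes Z_a^j)\,1(\|Z_a^i\|\|Z_a^j\|\le1/\delta).$$
Clip the spectrum of each diagonal block $\hat\Sigma_i$ to $[0,1]$, which at most doubles its error. Let $\hat S=\operatorname{diag}(\hat\Sigma_i)$.

*Step 2.* Let $\hat G$ minimize, to within $\delta$, the criterion
$$A\mapsto|\hat\Sigma A-\hat S|_r+\delta\|A\|_1,\tag{4}$$
and put $\hat\Psi=\hat S\hat G-\hat S$.

*Step 3.* For $k\ge0$, let $P_{ik}$ be the spectral projection of $\hat\Sigma_i$ for $(2^{-k-1},2^{-k}]$. Let $\mathcal T_\rho(N)=N\,1(\|N\|>\rho)$, and let $\dagger$ indicate the Moore–Penrose inverse. Define
$$\hat\Theta_{ij}=1(i=j)I+\sum_{k+l<J}\hat\Sigma_i^{\dagger1/2}\,\mathcal T_\rho(P_{ik}\hat\Psi_{ij}P_{jl})\,\hat\Sigma_j^{\dagger1/2}.\tag{5}$$

Compressing the blocks of $A$ to the spans of the $Z_a^i$ does not increase (4), so Step 2 is a finite-dimensional convex program. The cutoff in (5) restricts the product of two eigenvalues, because both the signal and the amplification of noise depend on that product.

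## 4. Convergence Rate and Optimal Regularization

### 4.1. Convergence Rate

Let
$$\Delta=|\hat\Sigma-\Sigma|_r,\qquad \eta=\max_i\|\hat\Sigma_i-\Sigma_i\|,\qquad t_{ij}=\|\hat\Psi_{ij}-\hat\Sigma_iF_{ij}\hat\Sigma_j\|.$$
The first two lemmas show that $\Psi$ can be estimated as accurately as $\Sigma$.

**Lemma 2.** If Assumption 1 holds and $\delta=(r/n)^{1/2}$, then $(E\Delta^{2r})^{1/(2r)}\le c\delta$, with $c$ absolute.

**Lemma 3.** Under Assumption 2, both $|\hat\Psi-\Psi|_r$ and $|\hat\Psi-\hat SF\hat S|_r$ are at most $c(\delta+\Delta^2/\delta)$, with $c$ depending only on $R$.

The next two lemmas control Step 3. For $0<w\le1$, let $J(w)=\lceil(1+\beta)^{-1}\log_2(1/w)\rceil$.

**Lemma 4.** For each $i$,
$$\|\hat\Sigma_i^\beta-\Sigma_i^\beta\|\le c\eta^{\min(\beta,1)},\qquad \|(\hat\Sigma_i^{1/2}-\Sigma_i^{1/2})\Sigma_i^\beta\|\le c\eta^\vartheta.$$

**Lemma 5.** If Assumption 2 holds, $0<w\le1$, and $J\ge J(w)$, then for all $i,j$,
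$$\|\hat\Theta_{ij}-\Theta_{ij}\|\le c\big\{\|B_{ij}\|(w+\eta)^\vartheta+w^{\vartheta-1}\rho\,1(B_{ij}\ne0)+2^{J/2}t_{ij}1(t_{ij}>\rho/2)\big\}.$$
The last term is read as zero when its indicator vanishes, even if $J=\infty$.

The three terms represent bias, noise on the edges, and noise that exceeds the threshold. Combining them gives the main result. In the next two theorems, $c_0$ is a sufficiently large constant depending only on $R$.

**Theorem 1.** Let $r=2\log(ep/d)$, $\delta=(r/n)^{1/2}$, and $\rho=c_0\delta$. If $d\delta\le1$, take $J=J(d\delta)$; otherwise take $\hat\Theta=I$. Then, for all $n,p,d$ and all kernels,
$$\sup_{\mathcal P(d)}E\|\hat\Theta-\Theta\|\le c\,\varphi(d).$$
With the tuning for $d=1$, we also have $\sup_{\mathcal P(p-1)}E|\hat\Theta-\Theta|_\infty\le c\,\varphi(1)$.

With a slightly higher threshold the cutoff can be dropped. The estimator then uses neither $\beta$ nor $d$.

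**Theorem 2.** Let $0<q<1$, $r=2\log(ep/q)$, $\delta=(r/n)^{1/2}$, $\rho=c_0\delta$, and $J=\infty$. For every distribution in $\mathcal P(d)$, the following hold together with probability at least $1-q$.

1. If $d\delta\le1$, then $\|\hat\Theta-\Theta\|\le c(d\delta)^\vartheta$.
2. The set $\hat{\mathsf E}=\{(i,j):i\ne j,\ \hat\Theta_{ij}\ne0\}$ is contained in $\mathsf E$, and it contains every edge with $\|\Theta_{ij}\|>c\delta^\vartheta$.

### 4.2. Optimality

The lower bounds already hold for the simplest polynomial kernel. Infima are over all estimators.

**Theorem 3.** Let $\kappa_i(x,y)=\langle x,y\rangle$. For all $n,p,d$,
$$\inf_{\hat\Theta}\sup_{\mathcal P(d)}E\|\hat\Theta-\Theta\|\ge c\,\varphi(d),\qquad \inf_{\hat\Theta}\sup_{\mathcal P(1)}E|\hat\Theta-\Theta|_\infty\ge c\,\varphi(1).$$
Moreover, every estimator of $\mathsf E$ errs with probability at least $3/8$ under some member of $\mathcal P(1)$ all of whose edges satisfy $\|\Theta_{ij}\|\ge c\,\varphi(1)$.

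Thus estimation that is uniformly consistent over all kernels is possible exactly when $d^2\log(ep/d)=o(n)$. The edge strength needed for graph recovery is of order $\varphi(1)$, whatever the degree. The proof uses covariance operators of rank one, so upper bounds on eigenvalue decay cannot by themselves improve these rates.

### 4.3. Incompletely Observed Random Functions

When curves are measured at finitely many times, $\Sigma$ may be estimable only at a slower rate $\delta_n$. Any such estimator can replace Step 1, once its diagonal blocks are symmetrized and clipped.

**Theorem 4.** Let $p$ be fixed and $E\kappa_i(X^i,X^i)\le1$, and let Assumption 2 hold for some unknown $R$. Suppose $\|\hat\Sigma_{ij}-\Sigma_{ij}\|=O_P(\delta_n)$ for all $i,j$, where $\delta_n\to0$. With $r=2$, $\delta=\rho=\delta_n$, and $J=J(\delta_n)$,
$$\|\hat\Theta-\Theta\|=O_P\big(\delta_n^{(1+2\beta)/(2+2\beta)}\big).$$

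Under the same hypotheses, Theorem 7 of Li and Solea (2018) gives at best $\delta_n^{2\beta/(2+2\beta)}$, and only for $\beta\le1$.

## 5. Characteristic Kernels

### 5.1. Estimation

We now consider kernels rich enough to represent every function of a vertex. Fix $\alpha\ge1$.

**Assumption 4.** For each $i$, $\sup_x\kappa_i(x,x)\le1$, the space $\mathfrak M_i+\mathbb R$ is dense in $L_2(P_{X^i})$, and the $k$th eigenvalue of $\Sigma_i$ is at most $k^{-\alpha}$.

The density condition holds for bounded characteristic kernels (Fukumizu, Bach, and Jordan 2009), which include the Gaussian kernel on a separable Hilbert space (Ziegel, Ginsbourger, and Dümbgen 2024). The eigenvalue condition is automatic when $\alpha=1$. Let $\mathcal P_\alpha(d)$ be the class defined by Assumptions 1 through 4. In this class, smoothness of $\Theta$ restricts the joint distribution of every pair.

**Lemma 6.** Under Assumptions 2 and 4, $P_{X^iX^j}\le c\,P_{X^i}\times P_{X^j}$ for $i\ne j$.

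Products of standardized functions of two vertices therefore have bounded variance. To exploit this, we standardize before estimating the cross-covariances. Put
$$k_0=(n/d^2)^{1/(2\alpha s+1)},\qquad x=k_0+\log p,\qquad \lambda=(x/n)^{1/2},\qquad \epsilon=(d\lambda)^{1/s}.$$
If $d\lambda$ exceeds a small constant $c_*$, set $\check\Theta=I$. Otherwise, split the $Z_a$ into two halves and proceed as follows.

1. Let $\hat\Sigma_i$ now be the average of $Z_a^i\otimes Z_a^i$ over the first half. Let $Q_i$ be its spectral projection for $(\epsilon,\infty)$, and put $W_i=\hat\Sigma_i^{\dagger1/2}Q_i$. Choose a $1/4$-net $\mathcal N_i$ of the unit sphere of $\operatorname{ran}Q_i$ with at most $9^{\operatorname{rank}Q_i}$ points.
2. Divide the second half into $\lceil80x\rceil$ equal groups, discarding any remainder. For $i<j$ and $(f,g)\in\mathcal N_i\times\mathcal N_j$, take the median of the group means of $\langle f,W_iZ^i\rangle\langle g,W_jZ^j\rangle$. Choose $\hat C_{ij}=Q_i\hat C_{ij}Q_j$ to minimize the largest distance between $\langle f,\hat C_{ij}g\rangle$ and these medians. Set $\hat C_{ji}=\hat C_{ij}^*$ and $\hat C_{ii}=I$.
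3. With $Q=\operatorname{diag}(Q_i)$, let $\tilde\Theta$ minimize $|\hat C\Omega-I|_\infty$ subject to $\|\Omega\|_1\le R+2$ and $\Omega-I=Q(\Omega-I)Q$. Apply $\mathcal T_\rho$ to its off-diagonal blocks to obtain $\check\Theta$.

The second step is the usual median-of-means construction over a net; see Lugosi and Mendelson (2019).

### 5.2. Convergence Rate and Optimality

The following lemmas treat the standardization and the inversion.

**Lemma 7.** Suppose Assumption 4 holds and $\Lambda_i=\|(\Sigma_i+\epsilon I)^{-1/2}(\hat\Sigma_i-\Sigma_i)\|\le\sqrt\epsilon/4$. Then
$$\|W_i\Sigma_i^{1/2}\|\le2,\qquad \operatorname{rank}Q_i\le2\epsilon^{-1/\alpha},\qquad \|W_i\Sigma_i^{1/2+s}-\Sigma_i^s\|\le c(\epsilon^s+\Lambda_i).$$

**Lemma 8.** Let $\zeta=\max_i\|W_i\Sigma_i^{1/2+s}-\Sigma_i^s\|$ and $\nu=\max_{i\ne j}\|\hat C_{ij}-W_i\Sigma_{ij}W_j\|$. If Assumptions 2 and 3 hold and $\rho\ge4(R+2)^2\nu$, then $\|\check\Theta-\Theta\|\le c(\zeta+d\rho)$.

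Define
$$\varphi_\alpha(d)=\min\Big\{1,\ \Big(\frac{d^2}{n}\Big)^{\alpha s/(2\alpha s+1)}+d\Big(\frac{\log p}{n}\Big)^{1/2}\Big\}.$$

**Theorem 5.** If $c_*$ is sufficiently small and $\rho/\lambda$ is a sufficiently large constant, then, for all $n,p,d$,
$$\sup_{\mathcal P_\alpha(d)}E\|\check\Theta-\Theta\|\le c\,\varphi_\alpha(d).$$

**Theorem 6.** Let $\kappa_i(x,y)=\exp(-\gamma_i\|x-y\|^2)$ with $\gamma_i>0$. If $d^3\le p$ and $d^{4\alpha(1+\beta)}\le n^{\alpha-1}$, then
$$\inf_{\hat\Theta}\sup_{\mathcal P_\alpha(d)}E\|\hat\Theta-\Theta\|\ge c\,\varphi_\alpha(d).$$

Both conditions hold when $d=1$, so the rate is sharp for every bounded degree. When $\alpha>1$, they allow the degree to grow polynomially. In contrast with Theorem 3, the size of the graph has no effect on the rate as long as $\log p\le k_0$.

## 6. Discussion

The ceiling $n^{-1/4}$ in (1) is not intrinsic to FAPO. The weighted operator $\Psi$ is estimable at the parametric rate, and the loss from removing the weights is exactly what the lower bound requires. The effect of $p$ depends on the kernel: $\log p$ multiplies the nonparametric error in general, but contributes a separate parametric term for characteristic kernels.

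These results concern new estimators, and we make no claim about the exact rate of the original one. The constants depend on the row-sum bound $R$. The estimator of Section 5 uses nets of exponential size, so it establishes the rate without giving a practical algorithm. The exact dependence on $d$ for the Gaussian kernel outside the range of Theorem 6 remains open.

## Supplementary Materials: Proofs

### S.1. Four Standard Facts

**(F1)** Let $\xi_1,\dots,\xi_m$ be iid Hilbert–Schmidt operators with $\|\xi\|\le b$, $E\|\xi\|_{\rm HS}^2\le v_1$, and $E\langle f,\xi g\rangle^2\le v_2$ for all unit vectors $f,g$. With probability at least $1-e^{-y}$, their mean satisfies
$$\|\bar\xi-E\xi\|\le c\big[\{(v_1+v_2y)/m\}^{1/2}+by/m\big],$$
with $c$ absolute. This is Talagrand's inequality (Bousquet 2002), combined with $E\|\bar\xi-E\xi\|\le(v_1/m)^{1/2}$.

**(F2)** Let $U,V\ge0$, let $P$ be a spectral projection of $V$ with $VP\ge\tau P$ for some $\tau>0$, and let $Y=YP$. Then $\|Y\|\le\|UY+YV\|/\tau$, because $Y=\int_0^\infty e^{-tU}(UY+YV)e^{-tV}dt$.

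**(F3)** If $\|N'-N\|\le t$, then
$$\|\mathcal T_\rho(N')-N\|\le\min(\|N\|,3\rho/2)+3t\,1(t>\rho/2).$$
Indeed, suppose $t\le\rho/2$. If $N'$ is kept, then $\|N\|>\rho/2\ge t$. If it is dropped, the error is $\|N\|\le3\rho/2$. When $t>\rho/2$, the error is at most $\rho+t\le3t$.

**(F4)** If a mixture of alternatives has $\chi^2$-divergence at most $1/4$ from a null distribution, then their total variation distance is at most $1/4$. Every test therefore errs with probability at least $3/8$ under the null or some alternative. If each alternative parameter is at distance at least $u$ from the null parameter, the minimax risk is at least $3u/16$.

### S.2. Upper Bounds Under the Moment Condition

*Proof of Lemma 1.* Let $H=\Theta-I$. Since $C=I-CH=I-HC$, we have $C-I=-H+HCH$. Thus we may take $D=-B+BS^sCS^sB$. Its bound follows from (2) and $|C|_\infty\le1$. Also,
$$B+D+DS^{2s}B=BS^s(C-I+CH)S^sB=0.$$
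For part 2, exchange the roles of $C$ and $\Theta$. When $\|D\|_1\le1/2$, the Neumann series gives $B=-D\sum_{k\ge0}(-S^{2s}D)^k$, so $\|B\|_1\le2\|D\|_1$. For part 3, $S^{1/2}G=\Theta S^{1/2}$, and hence $\Sigma G=S^{1/2}C\Theta S^{1/2}=S$. The other assertions are immediate. ∎

*Proof of Lemma 2.* We have $E(Z^i\otimes Z^j)=\Sigma_{ij}$ and $E\|Z^i\|^4\le4$. The truncation bias is at most $\delta E(\|Z^i\|^2\|Z^j\|^2)\le4\delta$. Apply (F1) with $b=1/\delta$ and $v_1=v_2=4$. A standard exponential variable has $L_{2r}$ norm at most $2r$, so the $L_{2r}$ norm of $\|\hat\Sigma_{ij}-\Sigma_{ij}\|$ is at most
$$c\{\delta+(r/n)^{1/2}+r/(n\delta)\}=3c\delta.$$
Finally, $\Delta^{2r}\le p^{-2}\sum_{i,j}\|\hat\Sigma_{ij}-\Sigma_{ij}\|^{2r}$. ∎

*Proof of Lemma 3.* Let $L=(R+2)(\Delta+\delta)$, and note that $|\hat S-S|_r\le\Delta$. Comparing (4) at $\hat G$ and $G$, and using (2) and (3), gives $|\hat\Sigma\hat G-\hat S|_r\le L$ and $\|\hat G\|_1\le L/\delta$. Hence
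$$|\Sigma\hat G-S|_r\le L+\Delta L/\delta+\Delta.$$
Because $G^*\Sigma=S$ and $G^*S=G^*\Sigma G=SG$,
$$\hat\Psi-\Psi=G^*(\Sigma\hat G-S)+(\hat S-S)(\hat G-I).$$
The first bound follows from (2) and $2\Delta\le\delta+\Delta^2/\delta$. The second follows from $|\hat SF\hat S-SFS|_r\le2R\Delta$. ∎

*Proof of Lemma 4.* For $t>0$ and $0\le A\le I$, we have $A^t=\sum_{k\ge0}\binom tk(A-I)^k$, where $|\binom tk|=O(k^{-1-t})$. Also $\|(I-\hat\Sigma_i)^k-(I-\Sigma_i)^k\|\le\min(1,k\eta)$. Summing gives $\|\hat\Sigma_i^t-\Sigma_i^t\|=O(\eta^{\min(t,1)})$ for $t\ne1$, and the case $t=1$ is trivial.

Let $P$ be the spectral projection of $\Sigma_i$ for $(\mu/2,\mu]$, and let $Y=(\hat\Sigma_i^{1/2}-\Sigma_i^{1/2})P$. Then $\hat\Sigma_i^{1/2}Y+Y\Sigma_i^{1/2}=(\hat\Sigma_i-\Sigma_i)P$. By (F2) and the case $t=1/2$,
$$\|Y\|\le c\min(\eta\mu^{-1/2},\eta^{1/2})\le c\eta^\vartheta\mu^{1/2-\vartheta}.$$
Multiply by $\mu^\beta$ and sum over $\mu=1,1/2,1/4,\dots$. The sum converges because $\vartheta-1/2=\beta/(2+2\beta)<\beta$. ∎

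*Proof of Lemma 5.* Put $b=\|B_{ij}\|$ and $H'=\hat\Sigma_i^{1/2}F_{ij}\hat\Sigma_j^{1/2}$. Since $(\Theta-I)_{ij}=\Sigma_i^{1/2}F_{ij}\Sigma_j^{1/2}$, Lemma 4 gives
$$\|H'-(\Theta-I)_{ij}\|\le cb\eta^\vartheta.$$
Define
$$N_{kl}=P_{ik}\hat\Sigma_iF_{ij}\hat\Sigma_jP_{jl},\qquad \hat N_{kl}=\mathcal T_\rho(P_{ik}\hat\Psi_{ij}P_{jl})\,1(k+l<J).$$
Then $(\hat\Theta-I)_{ij}-H'$ is the sum over $k,l\ge0$ of $\hat\Sigma_i^{\dagger1/2}(\hat N_{kl}-N_{kl})\hat\Sigma_j^{\dagger1/2}$. Terms with the same value of $k+l$ have orthogonal ranges and orthogonal initial spaces, so the norm of their sum is the largest of their norms. Therefore
$$\|(\hat\Theta-I)_{ij}-H'\|\le2\sum_{h\ge0}2^{h/2}\max_{k+l=h}\|\hat N_{kl}-N_{kl}\|.\tag{6}$$
By Lemma 4 and $\eta\le1$, we have $\|P_{ik}\Sigma_i^\beta\|\le2^{-k\beta}+c\eta^{\beta/(1+\beta)}$. So, for $k+l=h$,
$$\|N_{kl}\|\le cb\,2^{-h}\{2^{-h\beta}+\eta^{\beta/(1+\beta)}\}.\tag{7}$$

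For $h\ge J$ the error in (6) is $\|N_{kl}\|$. For $h<J$ apply (F3) with $t=t_{ij}$. The last term of (F3) contributes at most $c2^{J/2}t_{ij}1(t_{ij}>\rho/2)$ in total. Of what remains, the levels $h<J(w)$ contribute at most
$$c2^{J(w)/2}\rho\,1(b\ne0)\le cw^{\vartheta-1}\rho\,1(b\ne0).$$
By (7), the levels $h\ge J(w)$ contribute at most
$$cb\{w^\vartheta+w^{1/(2+2\beta)}\eta^{\beta/(1+\beta)}\}\le cb(w+\eta)^\vartheta.\qquad∎$$

*Proof of Theorem 1.* If $d\delta>1$, use $\|\Theta-I\|\le R$. Otherwise let $w=d\delta$. By Lemmas 2 and 3, $\sum_{i,j}Et_{ij}^r\le p^2(c_1\delta)^r$, with $c_1$ depending only on $R$. If $c_0\ge2ec_1$, then
$$\sum_{i,j}E(2t_{ij}/\rho)^r\le p^2e^{-r}.\tag{8}$$
Since $r\ge2$ and $p^2e^{-r}\le d^2$, the variable $T^2=\sum_{i,j}t_{ij}^2\,1(t_{ij}>\rho/2)$ satisfies $ET^2\le d^2\rho^2/4$. Also $\eta\le p^{2/r}\Delta\le ed\Delta$, so $E\eta\le cw$.

Lemma 5 bounds the matrix $\{\|\hat\Theta_{ij}-\Theta_{ij}\|\}$ entrywise by a sum of three nonnegative matrices. Bound the spectral norms of the first two by their row and column sums, and that of the third by its Frobenius norm. This gives
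$$\|\hat\Theta-\Theta\|\le c\{R(w+\eta)^\vartheta+(d+1)w^{\vartheta-1}\rho+w^{\vartheta-1}T\}.$$
By Jensen's inequality, the expectation is at most $cw^\vartheta$. For $|\cdot|_\infty$, the same bound holds without the factor $d+1$ and without Assumption 3. ∎

*Proof of Theorem 2.* By (8), Lemma 2, and Markov's inequality, the event $\{\max t_{ij}\le\rho/2,\ \eta\le c\delta\}$ has probability at least $1-2p^2e^{-r}\ge1-q$. On this event the last term in Lemma 5 vanishes. Taking $w=d\delta$ and using (2) proves part 1. Taking $w=\min(1,\delta)$ shows that $\hat\Theta_{ij}=0$ for nonedges and, if $\delta\le1$, that $|\hat\Theta-\Theta|_\infty\le c\delta^\vartheta$. If $\delta>1$, no edge has norm above $R\delta^\vartheta$. This proves part 2. ∎

*Proof of Theorem 4.* Lemmas 3 through 5 are deterministic, and the only consequence of Assumption 1 they use is $\|S\|\le1$. We have $\eta=O_P(\delta_n)$ by hypothesis and $t_{ij}=O_P(\delta_n)$ by Lemma 3. Apply Lemma 5 with $w=\delta_n$. ∎

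### S.3. Proof of Theorem 3

Let each $X^i$ be a scalar multiple of a fixed unit vector, so that all operators reduce to matrices. Put $m=d+1$, $K=\lfloor p/m\rfloor$, and
$$w=\min\big[1,\ m\{\log(1+K)/n\}^{1/2}\big],\qquad \sigma=w^{1/(2s+1)}/5,\qquad \pi=4\sigma^2/m^2.$$
Since $1+K\ge\max\{2,p/(2d)\}$, we have $w^\vartheta\ge c\varphi(d)$.

Let $v=m^{-1/2}(1,\dots,1)^{\mathsf T}\in\mathbb R^m$. For $0\le u\le1$, let $P_u$ be the law of
$$\sqrt\sigma\,\{(I-vv^{\mathsf T})N+\omega v\}.$$
Here $N$ is standard normal. The variable $\omega$ is independent of $N$, equals each of $\pm\pi^{-1/2}$ with probability $\pi(1+u)/2$, and is otherwise zero. Each coordinate has fourth moment at most $\sigma^2\{9+2/(m^2\pi)\}\le1$.

The covariance matrix is $\sigma(I+uvv^{\mathsf T})$, so the inverse correlation matrix is
$$\Theta_u=\Big(1+\frac um\Big)\Big(I-\frac{u}{1+u}vv^{\mathsf T}\Big).$$
Hence $\|\Theta_u-I\|_1\le2u$ and $\|(\Theta_u-I)v\|\ge u/4$. Take $u=\min(1,R)\sigma^{2s}/2$, which is at least $cw^\vartheta$. All variances are at least $\sigma$, so Assumption 2 holds. Moreover,
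$$\chi^2(P_u,P_0)=\frac{u^2\pi}{1-\pi}\le\frac{w^2}{4m^2}\le\frac{\log(1+K)}{4n}.$$

Form $K$ independent groups of $m$ vertices, and let any remaining coordinates be independent $N(0,\sigma)$. Under the null, every group has law $P_0$. Under the $k$th alternative, group $k$ has law $P_u$ instead. All these distributions belong to $\mathcal P(d)$. For $n$ observations, the uniform mixture of the alternatives has $\chi^2$-divergence
$$K^{-1}\big[\{1+\chi^2(P_u,P_0)\}^n-1\big]\le K^{-1}\{(1+K)^{1/4}-1\}\le1/4.$$
The first assertion follows from (F4). When $d=1$, the null graph is empty and each alternative has a single edge, of norm at least $u/4$. So (F4) also gives the other two assertions. ∎

### S.4. Upper Bound for Characteristic Kernels

*Proof of Lemma 6.* By Lemma 1, $\Sigma_{ij}=\Sigma_iL\Sigma_j$, where $L=\Sigma_i^\beta D_{ij}\Sigma_j^\beta$ and $\|L\|\le R+R^2$. With $\mu_i=E\kappa_i(\cdot,X^i)$, let
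$$h(y,z)=1+\langle\kappa_i(\cdot,y)-\mu_i,\ L\{\kappa_j(\cdot,z)-\mu_j\}\rangle.$$
Then $|h|\le1+4\|L\|$. For $f\in\mathfrak M_i$ and $g\in\mathfrak M_j$,
$$\iint f(y)g(z)h(y,z)\,dP_{X^i}dP_{X^j}=Ef(X^i)\,Eg(X^j)+\langle\Sigma_if,L\Sigma_jg\rangle=E\{f(X^i)g(X^j)\}.$$
The outer equality persists when constants are added to $f$ and $g$. By density it extends to all square-integrable $f$ and $g$, including indicators. So $h$ is the density of $P_{X^iX^j}$ with respect to the product measure. ∎

*Proof of Lemma 7.* Drop the index $i$ and write $\Sigma_\epsilon=\Sigma+\epsilon I$. The hypothesis implies
$$\tfrac34\Sigma_\epsilon\le\hat\Sigma+\epsilon I\le\tfrac54\Sigma_\epsilon.$$
The left inequality gives $\|W\Sigma_\epsilon^{1/2}\|\le2$ and $\|(I-Q)\Sigma_\epsilon^{1/2}\|\le2\sqrt\epsilon$. By the right inequality, if the $k$th eigenvalue of $\hat\Sigma$ exceeds $\epsilon$, then that of $\Sigma$ exceeds $3\epsilon/5$. This proves the first two assertions.

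Let $P$ be the spectral projection of $\Sigma$ for $(\mu,2\mu]$, where $\mu\ge2\epsilon$. Then
$$(W\Sigma^{1/2}-I)P=Y-(I-Q)P,\qquad Y=W(\Sigma^{1/2}-\hat\Sigma^{1/2})P.$$
Since $\hat\Sigma^{1/2}Y+Y\Sigma^{1/2}=W(\Sigma-\hat\Sigma)P$, (F2) gives $\|Y\|\le2\Lambda\mu^{-1/2}$. Next,
$$\mu\|(I-Q)P\|\le\|(I-Q)\Sigma P\|\le2\sqrt\epsilon\,\Lambda+\epsilon\|(I-Q)P\|,$$
so $\|(I-Q)P\|\le4\Lambda\mu^{-1/2}$. Thus $\|(W\Sigma^{1/2}-I)P\Sigma^s\|\le c\Lambda\mu^\beta$. Sum over the values $\mu=2\epsilon,4\epsilon,\dots$ below 1. The part of the spectrum in $[0,2\epsilon]$ contributes at most $3(2\epsilon)^s$. ∎

*Proof of Lemma 8.* Let $M=R+2$. The error is always at most $2M$, so we may assume that $\zeta$ is below a small constant depending on $R$. Put
$$U=\operatorname{diag}(W_i\Sigma_i^{1/2+s}),\qquad \Gamma=U^*U-S^{2s},\qquad \bar B=B(I-\Gamma B)^{-1}.$$
We have $\|\Gamma\|_1\le3\zeta$. By the Neumann series, $\bar B$ is self-adjoint and $\|\bar B-B\|_1\le c\zeta$.

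With $D$ from Lemma 1, let $\bar C=I+UDU^*$ and $\bar\Theta=I+U\bar BU^*$. The diagonal blocks of $\bar C$ are $I$ and the others are $W_i\Sigma_{ij}W_j$. Hence $|\hat C-\bar C|_\infty=\nu$. Also $\|\bar\Theta-\Theta\|_1\le c\zeta\le1$, so $\bar\Theta$ satisfies the constraints defining $\tilde\Theta$. Next,
$$(D+\bar B+DU^*U\bar B)(I-\Gamma B)=D+B+DS^{2s}B=0.$$
Thus $\bar C\bar\Theta=I$, and taking adjoints gives $\bar\Theta\bar C=I$. It follows that $|\hat C\tilde\Theta-I|_\infty\le|\hat C\bar\Theta-I|_\infty\le M\nu$. From
$$\tilde\Theta-\bar\Theta=\bar\Theta\{(\bar C-\hat C)\tilde\Theta+\hat C\tilde\Theta-I\}$$
we obtain $|\tilde\Theta-\bar\Theta|_\infty\le2M^2\nu\le\rho/2$.

By (F3), $\|\check\Theta_{ij}-\bar\Theta_{ij}\|$ is at most $3\rho/2$ on the diagonal and on edges. Elsewhere it is at most $\|\bar\Theta_{ij}\|=\|\bar\Theta_{ij}-\Theta_{ij}\|$. Summing over rows and columns completes the proof. ∎

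*Proof of Theorem 5.* Since $\varphi_\alpha(d)$ is of order $\min(1,d\lambda)$, we may assume $d\lambda\le c_*<1$. From $d\lambda\ge k_0^{-\alpha s}$ we get $k_0\ge1$ and $\epsilon^{-1/\alpha}\le k_0$. Also $\lambda/\sqrt\epsilon\le c_*^{1-1/(2s)}$, which is small because $s>1/2$.

We have $\operatorname{tr}\{\Sigma_i(\Sigma_i+\epsilon I)^{-1}\}\le c\epsilon^{-1/\alpha}$. This follows from the eigenvalue bound if $\alpha>1$, and from $\operatorname{tr}\Sigma_i\le1$ if $\alpha=1$. Apply (F1) to $\xi=(\Sigma_i+\epsilon I)^{-1/2}Z^i\otimes Z^i$, with $b=2/\sqrt\epsilon$, $v_1=ck_0$, $v_2=2$, and $y=x$. With probability at least $1-e^{-k_0}$,
$$\max_i\Lambda_i\le c\lambda\le\sqrt\epsilon/4.$$
On this event, Lemma 7 gives $\zeta\le cd\lambda$ and $\operatorname{rank}Q_i\le2k_0$.

Condition on a first half for which this event holds. For $i\neq j$, the product $\langle f,W_iZ^i\rangle\langle g,W_jZ^j\rangle$ has mean $\langle f,W_i\Sigma_{ij}W_jg\rangle$. By Lemma 6, applied to both observations forming $Z$, its second moment is at most
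$$c\|\Sigma_i^{1/2}W_if\|^2\|\Sigma_j^{1/2}W_jg\|^2\le 16c.$$
Each group has at least $cn/x$ members, since $x/n\le c_*^2$. By Chebyshev's inequality, a group mean has error at most $c\lambda$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy except with probability $e^{-10x}$. A union bound over at most $p^29^{4k_0}$ medians leaves a failure probability of at most $e^{-k_0}$.

An operator norm is at most twice the maximum of the absolute bilinear form over the nets. So $\nu\le c\lambda$ when all medians are accurate. Lemma 8 now gives
$$E\|\check\Theta-\Theta\|\le cd\lambda+ce^{-k_0},$$
and $e^{-k_0}\le ck_0^{-\alpha s}\le cd\lambda$. ∎

### S.5. Proof of Theorem 6

Rescale so that $\gamma_i=1$, and let $e_1,e_2,\dots$ be orthonormal in $\mathcal H_i$. Call $i$ a *sign vertex* if $X^i=Y_ie_1$ for a fair sign $Y_i$. Its covariance operator has rank one, with eigenvalue $\sigma_0=(1-e^{-4})/2$ and a unit eigenvector that we denote by $o$. Between two sign vertices, the correlation operator is $E(Y_iY_j)\,o\otimes o$. Vertices not used in a construction are independent sign vertices. We treat the two terms of $\varphi_\alpha(d)$ separately.

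**The nonparametric term.** Let $m=\lceil d/2\rceil$ and $k=\lceil k_0\rceil$. The second condition of the theorem is equivalent to $d^2\le k_0^{\alpha-1}$, and it implies $k_0\ge1$. For small constants $c_1,c_2\le1/2$, put
$$\pi=c_1/m^2,\qquad \tau=(c_1/4)(2k)^{-\alpha},\qquad u=c_2k^{-\alpha s}.$$
Since $\pi/k\ge c_1k^{-\alpha}$, there is a $t>0$ with $(\pi/k)(1-e^{-4t^2})/2=\tau$.

Let $X^1,\dots,X^m$ be independent. Each is zero with probability $1-\pi$, and is otherwise uniform on $\{\pm te_h:h\le k\}$. For $\omega\in\{\pm1\}^{m\times k}$, generate $m$ further sign vertices as follows.

- If exactly one of $X^1,\dots,X^m$ is nonzero, say $X^i=\pm te_h$, all $m$ signs equal a common sign with conditional mean $\pm u\omega_{ih}$.
- Otherwise the $m$ signs are independent and fair.

The marginal distributions do not depend on $\omega$.

We first check the eigenvalues for $i\le m$. Write $\kappa_i(\cdot,\pm te_h)=v_h\pm o_h$. The $o_h$ are mutually orthogonal, with squared norm $(1-e^{-4t^2})/2$. They are also orthogonal to every $v_h$ and to $v_0=\kappa_i(\cdot,0)$. Their span is therefore an eigenspace of $\Sigma_i$ with eigenvalue $\tau$. On its orthogonal complement,
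$$\Sigma_i\le(\pi/k)\sum_h(v_h-v_0)\otimes(v_h-v_0).$$
The Gram matrix of the $v_h-v_0$ is $\frac12(1-e^{-2t^2})^2I$ plus a matrix of rank at most one. Hence at most one eigenvalue of $\Sigma_i$ exceeds $\tau$. As $\operatorname{rank}\Sigma_i\le2k$ and $\|\Sigma_i\|\le1$, Assumption 4 holds.

Let $\pi'=\pi(1-\pi)^{m-1}\in[\pi/2,\pi]$ and $b=u\pi'/\sqrt\pi$, so that $\sqrt{c_1}\,u/2\le mb\le u$. For $i\le m$ and any of the $m$ sign vertices $j$, we have $E\{\kappa_i(\cdot,X^i)Y_j\}=(u\pi'/k)\sum_h\omega_{ih}o_h$. Thus
$$C_{ij}=bk^{-1/2}\sum_h\omega_{ih}\,\frac{o_h}{\|o_h\|}\otimes o.$$
Two of these sign vertices have correlation $m\pi'\le c_1/m$, and all other off-diagonal blocks vanish. So $C=I+S^sDS^s$, with
$$\|D\|_1\le c_1\sigma_0^{-2s}+u(\tau\sigma_0)^{-s}.$$
Choose $c_1$ and then $c_2$ so that this is at most $\min(1,R)/2$. The degree is at most $2m-1\le d$, so by Lemma 1 these distributions belong to $\mathcal P_\alpha(d)$.

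Let $H(\omega,\omega')$ be the fraction of entries in which $\omega$ and $\omega'$ differ. Apply $C_\omega-C_{\omega'}$ to the unit vector equal to $o/\sqrt m$ at each of the $m$ sign vertices. Since $\|C_\omega\|\le2$, this gives
$$4\|\Theta_\omega-\Theta_{\omega'}\|\ge\|C_\omega-C_{\omega'}\|\ge2mb\,H(\omega,\omega')^{1/2}\ge2mb\,H(\omega,\omega').$$

Changing one entry of $\omega$ reverses the conditional mean of one sign, on an event of probability at most $\pi/k$. The Kullback–Leibler divergence for $n$ observations is therefore at most $6n\pi u^2/k\le24c_1c_2^2$, which we may take below $1/2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then gives $\max_\omega EH(\hat\omega,\omega)\ge1/4$ for every estimator $\hat\omega$. Choosing $\Theta_{\hat\omega}$ nearest to $\hat\Theta$ shows that the minimax risk is at least
$$mb/16\ge c\,(d^2/n)^{\alpha s/(2\alpha s+1)}.$$

**The dimension term.** We may assume that $p$ exceeds an absolute constant, since otherwise the preceding bound dominates. Let $p_0\in(p/2,p]$ be a power of two. Index $p_0$ sign vertices by the group $\mathbb G=\{0,1\}^{\log_2p_0}$, with addition modulo 2 and characters $\chi_y(t)=(-1)^{y\cdot t}$. Write $E_0$ for the uniform average over $\mathbb G$, and $\hat f(y)=E_0(f\chi_y)$. For a small constant $c_3\le1/10$, put
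$$\theta=c_3\min\{1/d,(\log p/n)^{1/2}\},\qquad a=d\theta.$$

For $g=(g_1,\dots,g_d)\in\mathbb G^d$, let $\Phi_g=(1-\theta\sum_l\chi_{g_l})^{-1}$. Call $g$ *admissible* if its entries are distinct and nonzero. In that case, $z=E_0\Phi_g$ lies in $[1,\,1+a^2/(1-a)]$. Draw $T$ with density $f_g=\Phi_g/z$ relative to the uniform law, and set $Y_i=\xi\chi_i(T)$, where $\xi$ is an independent fair sign.

The correlation matrix is $\{\hat f_g(i+j)\}$, and its inverse is the corresponding matrix for $1/f_g$. Hence
$$\Theta_g=z(I-\theta A_g),$$
where $A_g$ is the adjacency matrix of the $d$-regular graph joining $i$ to $i+g_1,\dots,i+g_d$. We have $\|\Theta_g-I\|_1\le3a$, so the distribution is in $\mathcal P_\alpha(d)$ for small $c_3$. The constant vector has eigenvalue $z(1-a)\le1-a+a^2$, so $\|\Theta_g-I\|\ge a/2$.

Under the null, $T$ is uniform and $\Theta=I$. By (F4), it suffices to show that the uniform mixture over admissible $g$ has $\chi^2\le1/4$, even when $T$ is observed. The Fourier coefficients of $\Phi_g$ are nonnegative and $z\ge1$. Parseval's identity therefore gives
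$$1+\chi^2=E_{g,g'}\{E_0(f_gf_{g'})\}^n\le E_{g,g'}\exp\Big\{n\sum_{y\ne0}\hat\Phi_g(y)\hat\Phi_{g'}(y)\Big\},\tag{9}$$
where $g$ and $g'$ are independent and uniform on the admissible tuples.

Fix $g'$ and let $\psi(y)=\hat\Phi_{g'}(y)1(y\ne0)$. We have $\hat\Phi_{g'}=\sum_{h\ge0}a^h\mu^{*h}$, where $\mu$ is uniform on the $d$ entries of $g'$ and $\mu^{*h}$ is its $h$-fold convolution. For $h\ge1$, $\mu^{*h}\le1/d$. Thus
$$0\le\psi\le2\theta,\qquad E_0\psi\le2a/p_0.$$
By convexity and $16n\theta^2\le(\log p)/6$,
$$E_0\exp(8n\theta\psi)\le1+dp^{1/6}/p_0.\tag{10}$$

Now let $g_1,\dots,g_d$ be independent and uniform on $\mathbb G$. They are admissible with probability at least $1-d^2/p_0\ge1-2p^{-1/3}$, so removing the conditioning in (9) costs at most the reciprocal of this factor. Expand $\Phi_g$ as a geometric series and use $\chi_y^2=1$. The term of order $h$ has nonnegative coefficients summing to $a^h$, is symmetric in the indices, and involves products of at most $h$ of the characters. Since $\psi(0)=0$, it follows that
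$$\sum_y\hat\Phi_g(y)\psi(y)\le\sum_{l=1}^d2a^lU_l,\qquad U_l=\binom dl^{-1}\sum_{|L|=l}\psi\Big(\sum_{j\in L}g_j\Big).$$

Following Hoeffding (1963), write $U_l$ as an average, over permutations of the indices, of means over $N=\lfloor d/l\rfloor\ge d/(2l)$ disjoint sets $L$. Each such mean consists of $N$ independent copies of $\psi$ at a uniform point. Moreover,
$$2n(2a)^l/N\le8n\theta\,l(2a)^{l-1}\le8n\theta.$$
Jensen's inequality, (10), and $d^3\le p$ give
$$E\exp\{2n(2a)^lU_l\}\le(1+dp^{1/6}/p_0)^d\le\exp(2p^{-1/6}).$$
A second use of Jensen's inequality, with weights $2^{-l}$, gives the same bound for $E\exp(n\sum_l2a^lU_l)$. Hence
$$1+\chi^2\le\frac{\exp(2p^{-1/6})}{1-2p^{-1/3}}\le\frac54$$
for large $p$. By (F4), the minimax risk is at least $c\min\{1,d(\log p/n)^{1/2}\}$. ∎
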